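\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\Dbar}{\overline{D}}

\title{A Short Proof of the Null Asymptotics for Testing\\ Degree Correction in Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing between the ordinary and the degree-corrected stochastic block model
means testing one parameter per node, and in a sparse network the
log-likelihood ratio for this test does not obey $\chi^2$ theory. Treating the
degrees as independent Poisson variables, Yan et al.\ found its mean, its
limiting variance and its Gaussian limit. We give a short, complete proof of
their result. The statistic is exactly a sum of independent deviances, one for
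each node, minus one deviance for each block, and the block terms are bounded in
mean square because $\log y\le y-1$. No covariance has to be estimated. The
proof also gives an explicit error bound at every network size, and lets the
mean degrees grow at any rate. A separate argument dispenses with the
independence of the degrees, and shows that in the graph itself the limiting
variance has a small additional term.
\end{abstract}

\section{Introduction}

The degrees in a real network often vary widely, even among nodes of a single
community. The stochastic block model \citep{HLL} can attribute such variation
only to chance, whereas the degree-corrected model of \citet{KN} explains it by
giving each node a parameter of its own. To decide between them, one needs to
know how much likelihood these parameters gain by fitting noise.

\citet{Yan} answered this question for sparse graphs.\footnote{\citet{MS} study
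the complementary question of how large the degree corrections must be before
any test can detect them.} Their main result gives the null mean and limiting
variance of the log-likelihood ratio, states that it is asymptotically Gaussian,
and recovers the classical values when the degrees are large. Most of their
work goes into the variance. They expand it into three variances and three
covariances, expressed through three auxiliary functions. For a graph on $n$
nodes, several of these terms have order $n\log^2 n$, and they must be expanded
until they cancel down to order $n$. One of the covariances, between a single
degree and its block total, needs a further approximation. Normality is
attributed to the central limit theorem, although the summands are coupled
through the estimated block means.

The same statistic has a long history in the analysis of sparse counts.
\citet{Morris} proved its asymptotic normality for a multinomial with many
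cells, by centering it with the Poisson deviance and applying a conditional
limit theorem; see also \citet{KL}. The moments of the deviance about a known
mean are used in astronomy \citep{Bonamente}. With independent counts of fixed
mean, the delta method offers another route to normality, but by itself it does
not show that the variance converges.

We use the same centering as Morris, together with two textbook facts: the
additivity of deviance for nested models \citep{Kullback,MN}, and the bound on
Kullback--Leibler divergence by Pearson's $\chi^2$. None of these ingredients is
new. Our observation is that they give the mean, the variance and the Gaussian
limit together, with no conditioning, no cross-terms and no series expansion.
Taylor's formula is needed only for the limit of large degrees. We then examine
the assumption of Yan et al.\ that the degrees may be treated as independent,
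and find the term it leaves out. That supplement is not used in the proof of
their result.

\section{Poisson Block Models}

Fix the number of blocks $k$, and condition throughout on an assignment $g$ of
the $n$ nodes to blocks. Block $r$ is the set $B_r=\{u:g_u=r\}$, of size
$n_r\ge1$. In the ordinary model, the numbers of edges between distinct nodes
are independent, with $A_{uw}=A_{wu}\sim\Poi(\omega_{g_ug_w})$. The degree $D_u$
of a node in block $r$ is therefore Poisson, with a mean $\mu_r$ that depends
only on the block. We write $T_r=\sum_{u\in B_r}D_u$ for the total degree of the
block, and $\Dbar_r=T_r/n_r$ for its average.

The degree-corrected model multiplies the mean of $A_{uw}$ by
$\theta_u\theta_w$, where $\sum_{u\in B_r}\theta_u=n_r$. In the form used by
\citet{Yan}, its complete-data log-likelihood is that of the ordinary model plus
$\sum_uD_u\log\theta_u$. This is largest at $\theta_u=D_u/\Dbar_{g_u}$, so the
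log-likelihood ratio is
\begin{equation}\label{eq:lambda}
  \Lambda=\sum_r\sum_{u\in B_r}D_u\log\frac{D_u}{\Dbar_r},
\end{equation}
where nodes of degree zero contribute nothing.

Yan et al.\ make two assumptions. The first is that the posterior distributions
of the two models concentrate on the same assignment. Its role is to replace the
likelihood ratio for unobserved blocks by \eqref{eq:lambda}, their equation
(13). We keep this starting point, so our results, like their calculations, are
about \eqref{eq:lambda}. The second is that the $D_u$ are independent. We adopt
it in \S\ref{sec:indep} and drop it in \S\ref{sec:graph}.

\section{The Null Distribution}

\subsection{Analysis with Independent Degrees}\label{sec:indep}

For $D\sim\Poi(\mu)$, and with $0\log0=0$, define
\begin{align}
  f(\mu)&=E(D\log D)-\mu\log\mu,\label{eq:f}\\
  v(\mu)&=\mu(1+\log\mu)^2+\var(D\log D)-2(1+\log\mu)\,\cov(D,D\log D).\label{eq:v}
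\end{align}
The following theorem contains equations (14)--(17) of \citet{Yan}, their
Gaussian and dense limits, and the expansion of $f$ in their appendix. The
finite-$n$ bound in (b), and the freedom to let $\mu_r$ vary in (d), are
additions. We write $\sd$ for standard deviation.

\begin{theorem}\label{thm:main}
Let the $D_u\sim\Poi(\mu_{g_u})$ be independent. The $\mu_r$ may depend on $n$,
provided that $\mu_r\ge\epsilon$ for a fixed $\epsilon>0$. Put
$\sigma_n^2=\sum_rn_rv(\mu_r)$.
\begin{enumerate}
\item[(a)] The mean is $E(\Lambda)=\sum_r\{n_rf(\mu_r)-f(n_r\mu_r)\}$.
\item[(b)] For every $n$,
  $|\sd(\Lambda)-\sigma_n|\le k(3+1/\epsilon)^{1/2}$. In particular, if the
  $\mu_r$ are fixed and $n_r/n\to\gamma_r$, then
  \[
    \lim_{n\to\infty}\frac1n\var(\Lambda)=\sum_r\gamma_rv(\mu_r).
  \]
\item[(c)] As $\mu\to\infty$,
  \[
    f(\mu)=\frac12+\frac1{12\mu}+\frac1{12\mu^2}+O(\mu^{-3}),\qquad
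    v(\mu)\to\frac12 .
  \]
  If the blocks are fixed and every $\mu_r\to\infty$, then
  $2\Lambda\to\chi^2_{n-k}$ in distribution.
\item[(d)] As $n\to\infty$, $\{\Lambda-E(\Lambda)\}/\sigma_n\to N(0,1)$ in
  distribution.
\end{enumerate}
\end{theorem}

The proof, given in Appendix~\ref{app:indep}, measures each count against its
true mean. Let
\[
  K(x,\mu)=x\log\frac x\mu-x+\mu\qquad(x\ge0,\ \mu>0)
\]
be half the Poisson deviance. Then
\begin{equation}\label{eq:split}
  \Lambda=S-R,\qquad S=\sum_uK(D_u,\mu_{g_u}),\qquad R=\sum_rK(T_r,n_r\mu_r),
\end{equation}
and
\begin{equation}\label{eq:bound}
  0\le K(x,\mu)\le\frac{(x-\mu)^2}{\mu}.
\end{equation}
The functions $f$ and $v$ are just the mean and variance of $K(D,\mu)$. The sum
$S$ has $n$ independent terms, while $R$ has only $k$ terms, each of order one
by \eqref{eq:bound}. Thus $R$ shifts the mean by a bounded amount and has no
effect on the limiting fluctuations.

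The failure of the classical test follows. At any fixed nominal level, the
$\chi^2_{n-k}$ threshold for $\Lambda$ is $n/2+O(n^{1/2})$. With fixed mean
degrees, (a) and (b) show that $\Lambda/n\to\sum_r\gamma_rf(\mu_r)$ in
probability. The type I error rate therefore tends to one whenever this sum
exceeds $1/2$, as it does by (c) for all sufficiently large fixed $\mu_r$.

\subsection{Analysis with Dependent Degrees}\label{sec:graph}

In a sparse graph, two degrees have correlation $O(1/n)$, which is the reason
\citet{Yan} give for treating them as independent. There are order $n^2$ pairs,
however, so these correlations can contribute to a variance of order $n$. The
decomposition \eqref{eq:split} is algebraic and still applies, and it leads to
the following result (see Appendix~\ref{app:graph}).

\begin{theorem}\label{thm:graph}
Let the $D_u$ be the degrees in the ordinary block model with
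$\omega_{rs}=c_{rs}/n$, where $c$ is a fixed symmetric nonnegative matrix.
Suppose that $n_r/n\to\gamma_r>0$, and that the limiting mean degrees
$\lambda_r=\sum_sc_{rs}\gamma_s$ are positive. Put
\[
  V=\sum_r\gamma_rv(\lambda_r)+\tau,\qquad
  \tau=\sum_{r,s}\gamma_r\gamma_sc_{rs}f'(\lambda_r)f'(\lambda_s).
\]
Then $E(\Lambda)=\sum_rn_rf(\mu_r)+O(1)$, $n^{-1}\var(\Lambda)\to V$, and
$n^{-1/2}\{\Lambda-E(\Lambda)\}\to N(0,V)$ in distribution.
\end{theorem}

If all blocks have the same limiting mean degree $\lambda$, then
$\tau=\lambda f'(\lambda)^2$. Since $f$ is analytic on $(0,\infty)$ and not
constant, this is positive except at isolated values of $\lambda$. Independence
is thus not exact even in the limit, but it is a good approximation: at
$\lambda=3$, summing the Poisson series gives $v\approx0.60$ and
$\tau\approx0.001$. A difference this small is consistent with the close
agreement that Yan et al.\ found in simulations.

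For one block with Bernoulli edges, the corresponding term can be read off from
the known covariances and normal limits of degree counts
\citep{BKR,GR,Janson}; \citet{LR} treat degree counts in inhomogeneous graphs.
Those normal limits rest on Stein's method. With Poisson edges we can instead
interpolate between the graph and independent degrees, an instance of the
interpolation of infinitely divisible laws used by \citet{HPS}.

\section{Conclusion}

Up to a term bounded in mean square, the log-likelihood ratio for degree
correction is half the total deviance of the degrees from their true means. This
accounts for both the sparse and the dense theory. Each node contributes mean
$f(\mu)$ and variance $v(\mu)$, and its contribution tends to $\chi^2_1/2$ as its
expected degree grows. Dependence between the degrees adds $\tau$ to the
variance per node and leaves the limit Gaussian.

These statements concern the likelihood ratio at a given block assignment. How
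well it approximates the ratio summed over all assignments is a separate
question. \citet{Yan} address it by assumption and simulation, and we make no
claim about it.

\appendix

\section{Behavior of $\Lambda$ with independent degrees}\label{app:indep}

We first check \eqref{eq:split} and \eqref{eq:bound}. Within a block the linear
terms of $K$ cancel, leaving
\[
  \sum_{u\in B_r}K(D_u,\mu_r)-K(T_r,n_r\mu_r)
  =\sum_{u\in B_r}D_u\left(\log\frac{D_u}{\mu_r}-\log\frac{\Dbar_r}{\mu_r}\right)
  =\sum_{u\in B_r}D_u\log\frac{D_u}{\Dbar_r}.
\]
Summing over $r$ gives \eqref{eq:split}. For \eqref{eq:bound}, put $y=x/\mu$ in
$1-1/y\le\log y\le y-1$ and multiply by $x$; at $x=0$, use $K(0,\mu)=\mu$.

Now let $D\sim\Poi(\mu)$. Since $K(D,\mu)=D\log D-(1+\log\mu)D+\mu$, the
definitions \eqref{eq:f} and \eqref{eq:v} say that
\begin{equation}\label{eq:moments}
  E\{K(D,\mu)\}=f(\mu),\qquad\var\{K(D,\mu)\}=v(\mu).
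\end{equation}
All cumulants of $D$ equal $\mu$, so for $j\ge2$ its central moment $M_j$ is a
polynomial in $\mu$ of degree $\lfloor j/2\rfloor$. In particular,
\[
  M_2=M_3=\mu,\quad M_4=3\mu^2+\mu,\quad M_5=10\mu^2+\mu,\quad
  M_6=15\mu^3+25\mu^2+\mu .
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By independence, $T_r\sim\Poi(n_r\mu_r)$. Take expectations in
\eqref{eq:split} and use \eqref{eq:moments}.

(b) By independence and \eqref{eq:moments}, $\sd(S)=\sigma_n$. By
\eqref{eq:bound}, $v(\mu)\le M_4/\mu^2=3+1/\mu$. The triangle inequality for
standard deviations now gives
\begin{equation}\label{eq:sd}
  |\sd(\Lambda)-\sigma_n|\le\sd(R)\le\sum_rv(n_r\mu_r)^{1/2}
  \le k(3+1/\epsilon)^{1/2}.
\end{equation}
Dividing by $n^{1/2}$ gives the limit.

(c) For $j\ge2$ and $x>0$, Taylor's formula with integral remainder gives
\begin{equation}\label{eq:taylor}
  \left|K(x,\mu)-\sum_{\ell=2}^j\frac{(\mu-x)^\ell}{\ell(\ell-1)\mu^{\ell-1}}\right|
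  =\frac{|x-\mu|^{j+1}}{j}\int_0^1\left\{\frac{1-t}{(1-t)\mu+tx}\right\}^jdt
  \le\frac{|x-\mu|^{j+1}}{j\mu^j},
\end{equation}
and the bound extends to $x=0$ by continuity. Take $x=D$ and $j=7$. Both
$M_7/\mu^6$ and $M_8/\mu^7$ are $O(\mu^{-3})$, so
\[
  f(\mu)=\sum_{\ell=2}^6\frac{(-1)^\ell M_\ell}{\ell(\ell-1)\mu^{\ell-1}}+O(\mu^{-3})
  =\frac12+\frac1{12\mu}+\frac1{12\mu^2}+O(\mu^{-3}).
\]
Next take $j=2$, and let $Z=(D-\mu)/\mu^{1/2}$. Then
$E[\{2K(D,\mu)-Z^2\}^2]\le M_6/\mu^4\to0$. Since $\var(Z^2)=2+1/\mu$, it follows
that $v(\mu)\to1/2$. Applying the same approximation to each term of
\eqref{eq:split}, with the blocks fixed, gives
\[
  2\Lambda=\sum_r\Bigl(\sum_{u\in B_r}Z_u^2-n_r\overline Z_r^{\,2}\Bigr)+o_p(1)
  =\sum_r\sum_{u\in B_r}(Z_u-\overline Z_r)^2+o_p(1),
\]
where $Z_u$ is the standardized degree of $u$ and $\overline Z_r$ is the average
over $B_r$. The $Z_u$ converge to independent standard Gaussians, so the limit
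is $\chi^2_{n-k}$.

(d) The function $v$ is continuous, is positive because $K(D,\mu)$ is not
constant, and tends to $1/2$. It is therefore bounded away from zero on
$[\epsilon,\infty)$, and so is $\sigma_n^2/n$. By \eqref{eq:bound}, the terms of
$S$ are nonnegative with third moments at most $15+25/\epsilon+1/\epsilon^2$.
The sum of their third absolute central moments is thus $O(n)=o(\sigma_n^3)$,
and Lyapunov's central limit theorem gives $\{S-E(S)\}/\sigma_n\to N(0,1)$. By
\eqref{eq:sd}, $\{R-E(R)\}/\sigma_n\to0$ in mean square.
\end{proof}

\section{Behavior of $\Lambda$ with dependent degrees}\label{app:graph}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Each degree in block $r$ is Poisson with mean
$\mu_r=(\sum_sc_{rs}n_s-c_{rr})/n\to\lambda_r$, so $E(S)=\sum_rn_rf(\mu_r)$ as
before. The block total is now $T_r=X+2Y$, where the independent Poisson
variables $X$ and $Y$ count the edges leaving $B_r$ and the edges inside it.
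Writing $\nu=n_r\mu_r$ for its mean, its second and fourth cumulants are at most
$2\nu$ and $8\nu$. By \eqref{eq:bound}, $E\{K(T_r,\nu)^2\}\le12+8/\nu$. Hence
$R$ is bounded in mean square. This proves the claim about the mean, and it
remains to prove the other two claims with $S$ in place of $\Lambda$.

Let $p_{uw}=\omega_{g_ug_w}=O(1/n)$. For $0\le t\le1$, generate the graph with
edge means $tp_{uw}$, and add to the degree of each node $u$ an independent
Poisson variable with mean $(1-t)\sum_{w\ne u}p_{uw}$. Write $E_t$ for
expectation over the resulting vector $D=(D_u)$. Each $D_u$ is
$\Poi(\mu_{g_u})$ for every $t$. At $t=0$ the $D_u$ are independent, and at
$t=1$ they are the degrees of the block model.

Let $F$ be a function of $D$ of at most polynomial growth, and put
$\Delta_uF(D)=F(D+e_u)-F(D)$, where $e_u$ is the $u$th unit vector. For
$N\sim\Poi(a)$ and $h$ of at most polynomial growth, termwise differentiation
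gives
\begin{equation}\label{eq:poisson}
  \frac{d}{da}E\{h(N)\}=E\{h(N+1)-h(N)\}.
\end{equation}
Applying this to each Poisson variable in the construction, we obtain
\begin{align}
  \frac d{dt}E_t(F)
  &=\sum_{u<w}p_{uw}E_t\{F(D+e_u+e_w)-F(D)-\Delta_uF(D)-\Delta_wF(D)\}\nonumber\\
  &=\sum_{u<w}p_{uw}E_t(\Delta_u\Delta_wF).\label{eq:interp}
\end{align}
We use \eqref{eq:interp} three times. All error terms below are uniform in $t$.

First, let $\delta_u=\Delta_uS$, a function of $D_u$ alone:
\[
  \delta_u=(D_u+1)\log(D_u+1)-D_u\log D_u-1-\log\mu_{g_u}.
\]
By \eqref{eq:f} and \eqref{eq:poisson}, $E_t(\delta_u)=f'(\mu_{g_u})$. By
\eqref{eq:bound}, each moment of $\delta_u$ and of $\Delta_u\delta_u$ is $O(1)$.
For $F=\delta_u\delta_w$ with $u\ne w$, only the pair $\{u,w\}$ contributes to
\eqref{eq:interp}, so integrating from $0$ gives
$\cov_t(\delta_u,\delta_w)=O(1/n)$. The block average
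$\overline\delta_r=n_r^{-1}\sum_{u\in B_r}\delta_u$ therefore has variance
$O(1/n)$, and tends to $f'(\lambda_r)$ in mean square. Consequently
\[
  Q=\frac2n\sum_{u<w}p_{uw}\delta_u\delta_w
  =\sum_{r,s}\frac{n_rn_s}{n^2}c_{rs}\overline\delta_r\overline\delta_s
   -\frac1{n^2}\sum_uc_{g_ug_u}\delta_u^2
\]
satisfies $E_t|Q-\tau|=o(1)$.

Second, take $F=S^2$, for which $\Delta_u\Delta_wF=2\delta_u\delta_w$. Since
$E_t(S)$ does not depend on $t$, \eqref{eq:interp} gives
\[
  \frac1n\var_1(S)=\frac1n\var_0(S)+\int_0^1E_t(Q)\,dt
  \longrightarrow\sum_r\gamma_rv(\lambda_r)+\tau=V.
\]

Third, fix a real $y$, and take $F=\exp[iy\{S-E(S)\}/\sqrt n\,]$ and
$\psi(t)=E_t(F)$. Then $|F|=1$ and
\[
  \Delta_u\Delta_wF
  =F\,(e^{iy\delta_u/\sqrt n}-1)(e^{iy\delta_w/\sqrt n}-1)
  =-\frac{y^2}{n}F\delta_u\delta_w
   +O\!\left(\frac{|\delta_u|^3+|\delta_w|^3}{n^{3/2}}\right).
\]
Since $\sum_{u<w}p_{uw}=O(n)$, \eqref{eq:interp} becomes
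\[
  \psi'(t)=-\tfrac12y^2E_t(FQ)+O(n^{-1/2})=-\tfrac12y^2\tau\,\psi(t)+o(1).
\]
Multiplying by $e^{y^2\tau t/2}$ and integrating gives
$\psi(1)=e^{-y^2\tau/2}\psi(0)+o(1)$. At $t=0$ the degrees are independent, so
the proof of Theorem~\ref{thm:main}(d) shows that
$\psi(0)\to\exp\{-\tfrac12y^2\sum_r\gamma_rv(\lambda_r)\}$. Thus
$\psi(1)\to e^{-y^2V/2}$ for every $y$, which is the Gaussian limit.
\end{proof}

\end{document}
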